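# An $L/\log L$ Limit on the Dimension of Chaos in Mean-Field Self-Attention, and Networks That Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Poc-López and Aguilera derived mean-field equations for a self-attention layer with 1-bit weights and tokens that is fed its own output, and observed chaos in them with a four-token context. We determine how high-dimensional this chaos can become as the context length $L$ grows. Fix the number of features and put $G=(2+\beta)(2+\gamma)$, where $\beta$ and $\gamma$ are the inverse temperatures of the output and of the attention. For all weights, the attractor dimension and the number of non-negative Lyapunov exponents are $O(L\log G/\log L)$. Chaos is therefore not extensive in the context length unless $G$ grows like a power of $L$. The bound is sharp for a large but fixed number of features, seven positional bits, large enough $\beta$, $\gamma\ge1$, and a set of context lengths with logarithmic gaps. In this setting, weights adapted to $L$ give an attracting set with $\Omega(L\min\{1,\log G/\log L\})$ positive exponents, and the same network stores that many bits indefinitely. Weights independent of $L$ already give a global attractor of dimension $\Theta(L/\log L)$.

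## 1 Introduction

A transformer that generates text is a dynamical system whose state is its context window. Building on the link between attention and Hopfield networks [1], Poc-López and Aguilera [2] reduced a wide attention layer with a softmax output to deterministic equations for a few order parameters. With three features and four tokens, their simulations show periodic, quasi-periodic and chaotic regimes, and correlations that outlast the window. They anticipate more complex dynamics in richer architectures.

How much more complex can the dynamics be? With $M$ features and $L$ tokens, the state has $ML$ coordinates and evolves by a delay equation. In classical delay equations, the dimension of chaos is observed to grow linearly with the delay [3]. One might therefore expect a fixed fraction of the coordinates to be able to take part in the chaos.

Later work on the dynamics of attention does not settle this question. Tomihari and Karakida [4] compute Lyapunov spectra of attention iterated in depth. Mireles James [5] finds numerically 26 expanding directions in a continuous-depth model with 60 tokens. Jones [6] maps chaotic regimes of pretrained models with one fed-back position and certifies some periodic orbits. Blumer et al. [7] study sampled generation with an unbounded context, proving convergence at high temperature and giving a non-convergent example. For the equations of [2], we know of no upper bound on the dimension other than $ML$, and of no proved lower bound that grows with $L$.

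Here we show that the linear law fails and find its replacement. At fixed temperatures and a fixed number of features, the dimension is $O(L/\log L)$. With enough features and a large enough inverse temperature, this order is attained along a set of context lengths with logarithmic gaps. The reason is that attention dilutes a typical token by a power of $L$. A loop of bounded gain needs of order $\log L$ steps to undo the dilution, so only of order $L/\log L$ perturbations can be recovered per window.

Several ingredients come from earlier work. The upper bound uses the volume-contraction criterion of Douady and Oesterlé [8, 9]. The examples use bursts that are seeded by a delayed signal and multiply its phase, a mechanism studied for oscillators with an explicit delay line [10, 11]. Li, Mao and Teng [12] observed that the changing contents of a sliding window reveal the evicted token. Neuron populations were used as hidden units of a low-rank network in [13]. Our contributions are the volume estimate for softmax attention and a stable realization of the burst mechanism inside one attention average, at a matching cost.

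Section 2 recalls the model, and Section 3 gives two reformulations of it. Section 4 states the results. All proofs are in the appendices.

## 2 The attention-output layer

The network of [2] has $N$ binary units. Each unit carries output, query, key and value weights $W^o,W^q,W^k,W^v\in\{\pm1\}^M$. As $N\to\infty$, only the joint distribution of these four vectors matters, and we write $\langle\cdot\rangle$ for the average over it. There are also $N_P$ positional units with weights $\tilde W_i^\alpha\in\{\pm1\}^M$. By *weights* we mean the distribution together with these vectors.

Let $u_t\in\mathbb R^M$ be the attention output that generates token $t$, denoted $\hat A_{t-1}$ in [2]. The mean-field equations are

$$m_t^\alpha=(1-\epsilon)\big\langle W^\alpha\tanh(\beta\,W^o\!\cdot u_t)\big\rangle+\frac{\epsilon}{N_P}\sum_{i=1}^{N_P}\tilde W_i^\alpha\,p_{i,t},\qquad \alpha\in\{q,k,v\},\tag{1}$$

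$$u_{t+1}=\sum_{s=t-L+1}^{t}P_{ts}\,m_s^v,\qquad P_{ts}=\frac{\exp(\gamma\,m_t^q\cdot m_s^k)}{\sum_{s'=t-L+1}^{t}\exp(\gamma\,m_t^q\cdot m_{s'}^k)}.\tag{2}$$

Following the description in [2], the positional units hold the binary digits of time, $p_{i,t}=(-1)^{\lfloor t/2^{i-1}\rfloor}$. The formula printed there, $(-1)^{\lceil t/i\rceil}$, gives these digits at $i=1,2,4,\dots$, up to a sign and a shift. Our upper bound holds for any periodic choice.

### 2.1 Attractors and Lyapunov exponents

The state is the window $U_t=(u_{t-L+1},\dots,u_t)\in\mathbb R^{ML}$. Let $\Phi$ be the map that advances $U_0$ by one period of the positional encoding. After $L$ steps, the state lies in $[-1,1]^{ML}$. The *global attractor* is the compact invariant set

$$\mathcal A=\bigcap_{j\ge0}\Phi^j\big([-1,1]^{ML}\big).$$

An *attracting set* of $\Phi^T$ is a nonempty compact set that $\Phi^T$ maps onto itself and that attracts a neighbourhood of itself. Every such set lies in $\mathcal A$. We write $\dim$ for Hausdorff dimension.

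The $j$-th Lyapunov exponent of a trajectory is $\limsup_{t\to\infty} t^{-1}\log s_j(\partial U_t/\partial U_0)$, where $s_j$ is the $j$-th largest singular value. Throughout,

$$G=(2+\beta)(2+\gamma).$$

## 3 Dynamical mean-field theory at long contexts

Differentiating Eq. (2), a perturbation $\xi_t$ of $u_t$ obeys

$$\xi_{t+1}=Q_t\,\xi_t+\sum_{s=t-L+1}^{t}P_{ts}B_{ts}\,\xi_s,\tag{3}$$

where

$$Q_t=\gamma\sum_sP_{ts}(m_s^v-u_{t+1})(m_s^k)^{\top}Dm_t^q,\qquad B_{ts}=Dm_s^v+\gamma(m_s^v-u_{t+1})(m_t^q)^{\top}Dm_s^k,$$

and $Dm_t^\alpha=\partial m^\alpha_t/\partial u_t$. The first term of Eq. (3) is a fast loop through the query. The second is the only route by which older tokens act, and it carries the attention weights.

The fast loop can be programmed through the positional units. Call a map $x\mapsto\sum_{k\in\mathcal K}A_k\tanh(k\cdot x)$ a *tanh sum* with slopes $\mathcal K\subset\mathbb Z^d$ and coefficients $A_k$. We apply $\tanh$ to vectors coordinatewise.

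**Lemma 1.** *Let $\mathcal K\subset\mathbb Z^d\setminus\{0\}$ be finite and nonempty, and let $N_P=d$. There is an $M$, depending only on $d$ and $\mathcal K$, such that for each $\epsilon\in(0,1)$ there is an $\eta>0$ with the following property. Let $\beta,\gamma>0$, and let $q,v:\mathbb R^d\to\mathbb R^d$ be tanh sums with slopes $\mathcal K$ and coefficients bounded by $\eta\beta\gamma$ and $\eta\beta$, respectively. Then there are weights, independent of $L$, for which every $u_t$ with $t\ge1$ lies in a fixed $d$-dimensional subspace. If $2^d$ divides $L$, then in linear coordinates $x$ on this subspace, Eq. (2) reads*

$$x_{t+1}=b\tanh\frac{q(x_t)}{b}+\frac1L\sum_{s=t-L+1}^t\omega_{ts}\,v(x_s),\qquad \omega_{ts}=\prod_{i=1}^d\Big(1+p_{i,s}\tanh\frac{q_i(x_t)}{b}\Big),\tag{4}$$

*where $b=2^{d+2}\beta\epsilon/d$.*

Thus the layer contains an exact recurrent network coupled to a moving average, although it has no residual connection. The proof is in Appendix B.

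## 4 Results

### 4.1 A ceiling on the dimension of chaos

**Theorem 1.** *For every $M$ there is a constant $C_M$ with the following property. For all weights, all $N_P$, all $\epsilon\in[0,1]$, all $\beta,\gamma\ge0$ and all $L\ge2$, both $\dim\mathcal A$ and the number of non-negative Lyapunov exponents of any trajectory are at most*

$$C_M\,\frac{L\log G}{\log L}.$$

At fixed $M$ and fixed temperatures, the fraction of unstable directions therefore tends to zero. Scaling the attention logits by $\log L$, as proposed for length generalization [14], leaves the dimension at $O(L\log\log L/\log L)$. A dimension proportional to $L$ requires $G\ge L^a$ for some $a>0$.

The proof (Appendix A) uses only the form of Eq. (3), bounds on its blocks, and bounds on queries and keys. It applies equally to an update $u_{t+1}=F(u_t,\sum_sP_{ts}m_s^v)$, where $F$ is smooth and bounded with bounded derivative. The constant then depends on the derivative bound. Residual and feed-forward blocks of this kind cannot raise the order of the ceiling.

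### 4.2 Chaotic attractors and temporal memory

**Theorem 2.** *There is an absolute constant $M$ such that the following holds with $M$ features and $N_P=7$. For every $\epsilon\in(0,1)$ there are constants $\beta_0,\ell_0,C$ such that, for all $\beta\ge\beta_0$, $\gamma\ge1$ and $\ell\ge\ell_0$, one can choose a context length $L\in[\ell-C\log\ell,\ \ell]$, weights, and integers $T\le 2L$ and*

$$J\ge\frac LC\,\min\Big\{1,\frac{\log G}{\log L}\Big\}$$

*for which $\Phi^T$ has $2^J$ disjoint attracting sets $\mathcal A_S$, indexed by $S\subset\{1,\dots,J\}$, with these properties:*

1. *$\dim\mathcal A_S\ge|S|$.*
2. *Every trajectory starting in some neighbourhood of $\mathcal A_S$ has at least $|S|$ positive Lyapunov exponents.*

Take $S=\{1,\dots,J\}$ and compare with Theorem 1 and the trivial bound $ML$. In the setting of Theorem 2, the largest possible dimension and the largest possible number of positive exponents both have order

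$$L\,\min\Big\{1,\frac{\log G}{\log L}\Big\}.$$

The maximal order occurs on an open set of initial contexts. In particular, $G\ge L^a$ is sufficient as well as necessary for extensive chaos.

The theorem also quantifies the memory beyond the window that was noticed in [2]. The set $S$ is a word of $J$ bits. It survives small perturbations and can be read from the window after arbitrarily many tokens. Identifying attracting sets that differ by a time shift loses at most $\log_2T$ of these bits.

The construction (Appendices C and D) has three parts. An internal clock alternately damps and amplifies a complex variable, producing $J$ bursts per window. The values are differences of a signal at times two steps apart, so their attention average nearly telescopes and isolates the burst that is leaving the window. This small remainder seeds a new burst, which has the same on/off state as the old one and three times its phase.

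### 4.3 One network at all scales

The weights in Theorem 2 depend on $L$. If we ask only for the dimension of the global attractor, they need not.

**Theorem 3.** *Let $M,N_P,\epsilon,\beta,\gamma$ be as in Theorem 2. There is a single choice of weights with the following property. For every large $\ell$ there is a context length $L\in[\ell-C\log\ell,\ \ell]$ for which some periodic trajectory has an unstable manifold of dimension at least $L/(C\log L)$. Along these context lengths, $\dim\mathcal A=\Theta(L/\log L)$.*

The proof is in Appendix E.

## 5 Conclusion

In the mean-field attention layer of [2], with a fixed number of features and fixed temperatures, each independent chaotic degree of freedom costs at least of order $\log L$ tokens of context. Our examples show that this cost can be met. Lowering the temperatures reduces it to order $\log L/\log G$ tokens, until a constant number suffices.

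The upper bound holds for all weights, whereas the examples are designed. They use thousands of features and rely on the positional units. Their basins are open but small, and we do not prove that their attracting sets are transitive. We have not determined the best dependence on $M$, nor whether the three features simulated in [2] can reach the ceiling. All statements concern the limit $N\to\infty$, taken before the long-time limit. The behaviour of trained weights and the effect of sampling noise at finite $N$ remain open.

## References

[1] H. Ramsauer et al. Hopfield networks is all you need. arXiv:2008.02217, 2020.

[2] Á. Poc-López and M. Aguilera. Dynamical mean-field theory of self-attention neural networks. arXiv:2406.07247, 2024.

[3] J. D. Farmer. Chaotic attractors of an infinite-dimensional dynamical system. *Physica D* 4:366–393, 1982.

[4] A. Tomihari and R. Karakida. Recurrent self-attention dynamics: an energy-agnostic perspective from Jacobians. arXiv:2505.19458, 2025.

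[5] J. D. Mireles James. From low-dimensional chaos to high-dimensional dynamics in self-attention systems. arXiv:2611.29951, 2026.

[6] T. D. Jones. Chaos and bifurcations in continuous language-model feedback. arXiv:2610.31692, 2026.

[7] K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian and A. Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

[8] A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290:1135–1138, 1980.

[9] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Chapter V. Springer, 1997.

[10] S. P. Kuznetsov and A. Pikovsky. Hyperbolic chaos in the phase dynamics of a Q-switched oscillator with delayed nonlinear feedbacks. *Europhys. Lett.* 84:10013, 2008.

[11] P. V. Kuptsov and S. P. Kuznetsov. Route to hyperbolic hyperchaos in a nonautonomous time-delay system. arXiv:1908.08001, 2019.

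[12] Q. Li, X. Mao and S.-H. Teng. Rethinking the role of positional encoding: sliding-window transformers without PE remain Turing complete. arXiv:2606.01532, 2026.

[13] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe and S. Ostojic. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation* 33:1572–1615, 2021.

[14] D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. *Proceedings of ACL*, 2022.

[15] M. W. Hirsch, C. C. Pugh and M. Shub. *Invariant Manifolds*, Section 5. Lecture Notes in Mathematics 583, Springer, 1977.

## A Appendix. Proof of the upper bound.

In this appendix, constants depend only on $M$. Let $\mathrm{vol}_D(H)$ be the product of the $D$ largest singular values of a matrix $H$. This quantity is submultiplicative. We use the following theorem [8, 9]: if a smooth map $\Psi$ satisfies $\Psi(K)=K$ for a compact set $K$, and $\sup_K\mathrm{vol}_D(D\Psi)<1$, then $\dim K\le D$.

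The entries of $m_t^\alpha$ lie in $[-1,1]$, and those of $Dm_t^\alpha$ lie in $[-\beta,\beta]$. Hence $Q_t$ and $B_{ts}$ have Frobenius norm at most $CG$.

Consider any $L$ consecutive steps, relabelled $t=0,\dots,L-1$. Put $\xi^-=(\xi_{1-L},\dots,\xi_0)$ and $\xi^+=(\xi_1,\dots,\xi_L)$. Eq. (3) takes the form

$$H_+\xi^+=H_-\xi^-,$$

so the Jacobian over these steps is $H_+^{-1}H_-$. Let $1\le D\le ML$.

**The new tokens.** The matrix $H_+$ is lower triangular with unit diagonal. Its rows have Euclidean norm at most $CG$, because $\sum_sP_{ts}=1$. Since $\det H_+=1$, Hadamard's inequality gives

$$\mathrm{vol}_D(H_+^{-1})=\mathrm{vol}_{ML-D}(H_+)\le\det(I+H_+H_+^\top)^{1/2}\le(CG)^{ML}.\tag{5}$$

**The old tokens.** Partition $[-1,1]^M$ into at most $(CG)^M$ cubes of side at most $1/(M(1+\gamma))$. For any query, two keys in the same cube have logits that differ by at most 1.

For $s\le0$, let $j(s)$ be the number of times $s'\in[s,0]$ whose key lies in the same cube as $m_s^k$. If $s$ belongs to the window at a time $t\ge0$, so do all these $s'$. Therefore

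$$P_{ts}\le e/j(s).$$

The block column $s$ of $H_-$ consists of the blocks $P_{ts}B_{ts}$, together with $Q_0$ when $s=0$. It has rank at most $M$ and Frobenius norm at most $CG\sqrt L/j(s)$.

Within one cube, the numbers $j(s)$ are distinct. By the triangle inequality for the nuclear norm, the sum of the singular values of $H_-$ is thus at most $(CG)^{M+1}\sqrt L\log L$. The arithmetic–geometric mean inequality gives

$$\mathrm{vol}_D(H_-)\le\Big(\frac{(CG)^{M+1}\sqrt L\log L}{D}\Big)^{D}.\tag{6}$$

**Volume contraction.** Since $D\le ML$ and $G\ge4$, Eqs. (5) and (6) yield

$$\mathrm{vol}_D(H_+^{-1}H_-)\le G^{C_1L}\big(\sqrt L\log L/D\big)^D$$

for some constant $C_1$. Take $D=\lceil9(C_1+1)L\log G/\log L\rceil$. If $D>ML$, there is nothing to prove. Otherwise, the inequality $\log^2L\le9L^{1/4}$ shows that $\sqrt L\log L/D\le L^{-1/4}$. Hence

$$\mathrm{vol}_D(H_+^{-1}H_-)\le G^{C_1L}L^{-D/4}\le\tfrac12 .$$

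This holds for every block of $L$ steps on every trajectory. Since $s_D\le\mathrm{vol}_D^{1/D}$, the $D$-th Lyapunov exponent is negative. Applying the quoted theorem to $\Phi^L$ gives $\dim\mathcal A\le D$. This proves Theorem 1. ∎

## B Appendix. Recurrent dynamics from positional units.

We prove Lemma 1. Let $R=2\max_{k\in\mathcal K}\|k\|_1$. Index the $M=2^{d+1}R$ features by pairs $(e,h)$, where $e=(e_0,\dots,e_d)\in\{\pm1\}^{d+1}$ and $1\le h\le R$. The sign vectors $\sigma_i(e,h)=e_i$, for $0\le i\le d$, are orthogonal and have squared norm $M$.

For each $k\in\mathcal K$, choose $W_k\in\{\pm1\}^M$ such that

$$\sum_hW_k(e,h)=2\sum_{i=1}^dk_ie_i\quad\text{for every }e.$$

This is possible because $R$ is even and the right side is an even integer of modulus at most $R$. With $\nu=2^{d+2}$, we get $W_k\cdot\sigma_i=\nu k_i$ for $i\ge1$. On the subspace of vectors

$$u=\frac1{\nu\beta}\sum_{i=1}^dx_i\sigma_i,$$

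it follows that $\beta W_k\cdot u=k\cdot x$.

Let $W^o$ be uniform on the vectors $W_k$. Given $W^o$, the conditional means of $W^q,W^k,W^v$ may be prescribed freely in $[-1,1]^M$. For small enough $\eta$, we can therefore make the first term of Eq. (1), on this subspace, equal to

$$\frac{d}{\epsilon\gamma Mb}\sum_{i=1}^dq_i(x)\sigma_i,\qquad 0,\qquad\frac1{\nu\beta}\sum_{i=1}^dv_i(x)\sigma_i$$

for queries, keys and values, respectively. Choose the positional weights $\tilde W_i^k=\tilde W_i^v=\sigma_i$ and $\tilde W^q_i=\sigma_0$. All values then lie in the subspace, whatever the state, and hence so does $u_t$ for $t\ge1$.

By orthogonality, $\gamma\,m_t^q\cdot m_s^k=\sum_ip_{i,s}\,q_i(x_t)/b$. Each sign pattern $(p_{1,s},\dots,p_{d,s})$ occurs exactly $L/2^d$ times in a window. The softmax therefore factorizes, giving

$$P_{ts}=\frac{\omega_{ts}}{L},\qquad\sum_sP_{ts}\,p_{i,s}=\tanh\frac{q_i(x_t)}{b}.$$

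In the coordinates $x$, the value of token $s$ is $b\,(p_{i,s})_{i\le d}+v(x_s)$. Averaging it gives Eq. (4). ∎

## C Appendix. Choice of the weights.

From now on $d=7$, and we write $x=(c,z,w,w')\in\mathbb R\times\mathbb C^3$. Scalar functions such as $\tanh$ act separately on real and imaginary parts. Put $\operatorname{sat}(y)=b\tanh(y/b)$. We take $\beta_0$ large enough that $b\ge4$.

### C.1 Three families of tanh sums

**Clock functions.** There are tanh sums $\psi,\chi$ of one variable with

$$\psi(0)=\psi(1)=\psi(2)=\psi'(2)=0,\qquad\psi'(0)=\psi'(1)=1,\qquad\chi(2)=1,\qquad\chi'(2)=0.$$

The condition $\psi(0)=0$ is automatic. For the others, evaluate the five functionals $\psi'(0),\psi(1),\psi'(1),\psi(2),\psi'(2)$ on $\tanh(kc)$. This gives the sequences

$$k,\quad\tanh k,\quad k\operatorname{sech}^2k,\quad\tanh2k,\quad k\operatorname{sech}^22k.$$

They are linearly independent, as one sees by comparing terms of order $k$, $1$, $ke^{-2k}$ and $e^{-2k}$ as $k\to\infty$. The five values can thus be prescribed freely.

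**A gate.** For real $y$, let

$$g(c,y)=\tanh y-\tfrac12\tanh(y+c)-\tfrac12\tanh(y-c)=\tanh^2c\,\frac{\tanh y\,(1-\tanh^2y)}{1-\tanh^2c\,\tanh^2y}.$$

Near $y=0$ we have $g(c,y)=\tanh^2c\,(y+O(y^3))$, uniformly in $c$.

**A phase tripler.** Linear combinations of $\tanh y$, $\tanh2y$ and $\tanh3y$ give both $y^3+O(y^7)$ and $y^5+O(y^7)$, by a Vandermonde argument. Powers of integer linear forms span the homogeneous polynomials of each degree. Hence there are tanh sums on $\mathbb C=\mathbb R^2$ with

$$\phi^{(3)}(z)=z^3+O(|z|^7),\qquad\phi^{(5)}(z)=z^3|z|^2+O(|z|^7).$$

For $0<\delta<1$, put $\phi=\tfrac12(5\delta^2\phi^{(3)}-3\phi^{(5)})$. On $|\zeta|\le2$, in the $C^1$ norm,

$$\delta^{-5}\phi(\delta\zeta)=f(\zeta)+O(\delta^2),\qquad f(\zeta)=\tfrac12\zeta^3(5-3|\zeta|^2).\tag{7}$$

The map $f$ triples the argument and sends the modulus $\rho$ to $\bar f(\rho)=(5\rho^3-3\rho^5)/2$. We record three elementary facts:

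- On $|\zeta|\le1.01$, we have $|f|\le1$ and $\|Df\|\le4$.
- For $|\rho-1|\le0.01$, we have $|\bar f-1|\le0.002$ and $|\bar f'|\le0.16$.
- On $|\zeta|\le0.01$, we have $|f|\le0.001$ and $\|Df\|\le0.001$.

### C.2 The network and its parameters

In Lemma 1, take

$$q=\big(\lambda^2\psi(c)+\mu\chi(c),\ \lambda g(c,z),\ \phi(z),\ \tanh w\big),\qquad v=\big(0,\ \kappa(\tanh w'-\phi(z)),\ 0,\ 0\big),\tag{8}$$

with $|\mu|\le1$ and $0<\kappa\le2$ to be chosen below. The slopes do not depend on any parameter, so $M$ is an absolute constant.

Given $\ell$, set

$$\lambda=\min\{\ell,\ \eta'\sqrt{\beta\gamma}\},\qquad\delta=\ell^{-2}.$$

For small enough $\eta'=\eta'(\epsilon)$ and large enough $\beta_0$, the coefficient bounds of Lemma 1 hold. By increasing $\beta_0$ and $\ell_0$, we may assume that $\lambda$ exceeds any given absolute constant $\lambda_0$, and that $\eta'\sqrt{\beta\gamma}\ge G^{1/4}$.

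Let $n$ be the least odd integer with $(\lambda/2)^n\ge\ell^9$. Then $9<n\le20\log\ell/\log\lambda$. Let $L$ be the largest multiple of 128 such that $L\le\ell$ and $n$ divides $L+1$. Since $n$ is odd, $L>\ell-128n$. Since $L+1$ is odd, we can write

$$L+1=(2J-1)n,\qquad T=2Jn=L+1+n.\tag{9}$$

As $J\ge L/(2n)$, the integers $L,J,T$ satisfy the bounds in Theorem 2.

### C.3 The clock

The first coordinate evolves autonomously:

$$c_{t+1}=F_\mu(c_t),\qquad F_\mu=\operatorname{sat}\circ(\lambda^2\psi+\mu\chi).$$

On fixed neighbourhoods of 0 and 1, the function $\lambda^2\psi+\mu\chi$ has derivative at least $\lambda^2/4$. Its values at 0 and 1 are $O(1)$. Also, $\operatorname{sat}^{-1}$ maps $[-2,2]$ into $[-3,3]$ with derivative at most $4/3$. Thus $F_\mu$ has two contracting inverse branches, continuous in $\mu$, which map $[-2,2]$ into

$$I_i=[\,i-C\lambda^{-2},\ i+C\lambda^{-2}\,],\qquad i=0,1.$$

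Pull the point 2 back $n-1$ times along the branch into $I_1$, and then $n$ times along the branch into $I_0$. This gives a point $c(\mu)\in I_0$, continuous in $\mu$. Meanwhile, $F_\mu(2)=\operatorname{sat}(\mu)$ sweeps an interval containing $[-0.9,0.9]$ as $\mu$ runs over $[-1,1]$. By the intermediate value theorem, we can fix $\mu$ with $F_\mu(2)=c(\mu)$.

We obtain a $2n$-periodic orbit with $c_0,\dots,c_{n-1}\in I_0$, with $c_n,\dots,c_{2n-2}\in I_1$, and with $c_{2n-1}=2$. Its multiplier is zero, because $F_\mu'(2)=0$. Along it, the gains $a_t=\lambda\tanh^2c_t$ satisfy

$$0\le a_t\le\lambda^{-2}\quad(0\le t<n),\qquad\lambda/2\le a_t\le\lambda\quad(n\le t<2n).\tag{10}$$

### C.4 The scale of the bursts

Define a $2n$-periodic sequence $r_t$ by

$$r_0=\delta,\qquad r_{t+1}=a_tr_t\quad(n\le t<2n),\qquad r_{-t}=r_t.$$

Call $t$ a *peak* if $t\equiv0$ and a *trough* if $t\equiv n\pmod{2n}$. Each step from a peak towards a trough multiplies $r_t$ by a factor in $[1/\lambda,2/\lambda]$. In particular, $r_n\le\ell^{-11}$.

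The clock's factor in $\omega_{ts}$ is

$$\bar\omega_{ts}=1+(-1)^sc_{t+1}/b\in[\tfrac12,\tfrac32].$$

Whenever $t+1$ is a trough, $\bar\omega_{tt}$ has the same value $\omega_*$. We set

$$\kappa=\frac{Lr_n}{\omega_*\delta^5}\le2.$$

This completes the choice of weights.

## D Appendix. Proof of the existence of the attracting sets.

Until Section D.4, the clock follows its periodic orbit.

### D.1 One step

The last two components of Eq. (4) are $w_{t+1}=\operatorname{sat}(\phi(z_t))$ and $w'_{t+1}=\operatorname{sat}(\tanh w_t)$. Substituting them, $z_{t+1}$ becomes a function of $z_{t-L-1},\dots,z_t$.

Put $\zeta_s=z_s/r_s$, and suppose that $|\zeta_s|\le2$ for these $L+2$ times. Below, $O(\cdot)$ bounds both a function and its derivative, with respect to the maximum norm on these variables. The implied constants are absolute.

Let $f_s=\delta^{-5}\phi(z_s)$. By Eq. (7), $f_s=f(\zeta_s)+O(\delta^2)$ at peaks, and $f_s=O(1/\lambda)$ at all other times. Also,

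$$\delta^{-5}\tanh w'_s=f_{s-2}+O(\delta^{10}).$$

By Eq. (10), $a_tr_t\le r_{t+1}\le\delta$ for all $t$. All components of $q$ other than the clock are therefore $O(\delta)$, and so

$$\omega_{ts}=\bar\omega_{ts}+O(\delta).$$

The weight $\bar\omega_{ts}$ has period 2 in $s$, and $L$ is even. The main part of the attention average thus telescopes:

$$\sum_{s=t-L+1}^t\bar\omega_{ts}(f_{s-2}-f_s)=\bar\omega_{tt}(f_{t-L}-f_t)+\bar\omega_{t,t-1}(f_{t-L-1}-f_{t-1})=:\Delta_t .$$

The $L$ remainder terms total $O(L\delta)=O(1/\lambda)$. With our choice of $\kappa$, Eq. (4) becomes

$$\zeta_{t+1}=\frac{a_tr_t}{r_{t+1}}\big(\zeta_t+O(\delta^2)\big)+\frac{r_n}{\omega_*r_{t+1}}\big(\Delta_t+O(1/\lambda)\big).$$

Let $t+1\equiv i\pmod{2n}$, with $1\le i\le2n$. The ratio $a_tr_t/r_{t+1}$ is at most $1/\lambda$ for $i\le n$, and equals 1 for $i>n$. Moreover, $r_n/r_{t+1}\le(2/\lambda)^{|i-n|}$. When $i=n$, Eq. (9) shows that $t-L$ is a peak, while $t-L-1$, $t-1$ and $t$ are not. Hence

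$$\zeta_{t+1}=\begin{cases}O(1/\lambda),&1\le i<n,\\ f(\zeta_{t-L})+O(1/\lambda),&i=n,\\ \zeta_t+O\big(\delta^2+(2/\lambda)^{i-n}\big),&n<i\le2n.\end{cases}\tag{11}$$

### D.2 One pass through the window

Let $X=(\zeta_{-L-1},\dots,\zeta_0)$, with the maximum norm. Its peak coordinates are $Y_j=\zeta_{2(j-J)n}$ for $1\le j\le J$. Suppose that $\|X\|\le2$ and $|Y_j|\le1.01$ for all $j$. We claim that, as $C^1$ functions of $X$ and for $1\le t\le T$,

$$\zeta_t=\begin{cases}f(Y_j)+O(1/\lambda),&(2j-1)n\le t\le2jn,\\ O(1/\lambda),&\text{at all other times.}\end{cases}\tag{12}$$

We use induction on $t$, with the hypothesis that all earlier variables satisfy $|\zeta_s|\le2$ and $\|\partial\zeta_s/\partial X\|\le5$. Under this hypothesis, Eq. (11) applies, and its errors keep their order as $C^1$ functions of $X$.

By Eq. (9), the trough at time $(2j-1)n$ reads the initial coordinate $Y_j$. The errors over the following $n$ steps sum to $O(n\delta^2+1/\lambda)=O(1/\lambda)$. This gives Eq. (12) at the current time, with a constant independent of $t$. Since $|f|\le1$ and $\|Df\|\le4$, the hypothesis is preserved when $\lambda_0$ is large. The claim follows.

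Let $\Psi$ be the map from $X$ to $X'=(\zeta_n,\dots,\zeta_T)$, the corresponding state $T$ steps later. Its peak coordinates are

$$Y'_j=\zeta_{2jn}=f(Y_j)+O(1/\lambda).$$

Later passes may differ from $\Psi$ through the higher positional bits. These enter only the error terms, so every pass obeys the same estimates.

### D.3 Trapping regions and expansion

For $S\subset\{1,\dots,J\}$, let $\mathcal R_S$ be the compact set defined by

$$\|X\|\le2,\qquad\big||Y_j|-1\big|\le0.01\quad(j\in S),\qquad|Y_j|\le0.01\quad(j\notin S).$$

By Eq. (12) and the facts listed in Section C.1, each pass maps $\mathcal R_S$ into its interior.

On $\mathcal R_S$, the phases $\theta_j=\arg Y_j$, for $j\in S$, satisfy

$$\theta_j'=3\theta_j+O(1/\lambda)\quad\text{in }C^1.\tag{13}$$

Suppose that $S$ is nonempty. For a tangent vector $\xi$, put $|\xi|_\theta=\max_{j\in S}|d\theta_j(\xi)|$, and consider the cone $\|\xi\|\le2|\xi|_\theta$. It contains the $|S|$-dimensional subspace of pure phase perturbations. If $\xi$ is in the cone and $\xi'=D\Psi\,\xi$, then Eqs. (12) and (13) give, for large $\lambda_0$,

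$$|\xi'|_\theta\ge2.5\,|\xi|_\theta,\qquad\|\xi'\|\le3|\xi|_\theta+\big(0.16+O(1/\lambda)\big)\|\xi\|\le4|\xi|_\theta.\tag{14}$$

The cone is therefore strictly invariant and uniformly expanded.

### D.4 Return to the full state space

We now let the clock vary. A *reduced state* $(c_{-L-1},X)$ determines a window $U_0=\iota(c_{-L-1},X)$ through the equations for $c,w,w'$. The peaks $Y_j$ are linear functions of this window.

Conversely, by Lemma 1, every trajectory in $\mathbb R^{ML}$ has windows of this form from time $2L+1$ on. Let $\pi(U_0)$ be its reduced state at time $128T$. The maps $\iota$ and $\pi$ are smooth, and

$$\Phi^T=\iota\circ\pi,\qquad\tilde\Psi:=\pi\circ\iota .$$

Here $\tilde\Psi$ is the reduced dynamics over 128 passes.

**Attraction.** The clock component of $\tilde\Psi$ is autonomous and has zero derivative at its fixed point. By continuity, there is a small closed interval $I_*$ around that point such that $\tilde\Psi$ maps $I_*\times\mathcal R_S$ into its interior. Set

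$$\mathcal A_S=\iota\Big(\bigcap_{i\ge0}\tilde\Psi^i(I_*\times\mathcal R_S)\Big).$$

This set is nonempty, compact and invariant under $\Phi^T$. It attracts its open neighbourhood $\pi^{-1}(\operatorname{int}(I_*\times\mathcal R_S))$. The moduli $|Y_j|$ determine $S$, so the sets $\mathcal A_S$ are disjoint. For empty $S$, nothing more is needed.

**Lyapunov exponents.** Extend the norm on tangent vectors to $\max\{\|\xi\|,\Lambda|dc|\}$. On the clock orbit, $D\tilde\Psi$ sends the clock component to zero. For large $\Lambda$, the effect of $dc$ on the other components is negligible in this norm. Hence strict cone invariance and uniform expansion, as in Eq. (14), hold for $\tilde\Psi$ on $I_*\times\mathcal R_S$, after shrinking $I_*$ if necessary.

If $U_0$ is close enough to a point $\iota(c,X)$ of $\mathcal A_S$, then $D\pi(U_0)\,D\iota(c,X)$ is close to $D\tilde\Psi(c,X)$. It therefore maps the phase perturbations injectively into the cone. So there is an $|S|$-dimensional space of perturbations of $U_0$ on which $|\cdot|_\theta$ grows uniformly exponentially. The phases are smooth functions of the window, so at least $|S|$ Lyapunov exponents are positive.

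**Dimension.** Let $\theta=(\theta_j)_{j\in S}$, with values in the torus $\mathbb T^S$. Consider the torus of reduced states with the clock on its orbit, $|Y_j|=1$ for $j\in S$, and all other coordinates of $X$ equal to zero. By Eq. (13), the restriction of $\theta\circ\tilde\Psi^i$ to this torus is homotopic to multiplication by $3^{128i}$. It has nonzero degree, so it is onto.

Each of the nested compact sets $\tilde\Psi^i(I_*\times\mathcal R_S)$ is thus mapped onto $\mathbb T^S$ by $\theta$, and so is their intersection. Hence $\theta(\mathcal A_S)=\mathbb T^S$. As $\theta$ is Lipschitz on $\mathcal A_S$, we conclude that $\dim\mathcal A_S\ge|S|$. This proves Theorem 2. ∎

## E Appendix. Weights independent of the context length.

In Eq. (8), take $\lambda=\lambda_0$, $\mu=0$, $\kappa=1$ and $\phi(z)=\tanh z$. No new slopes are needed, and the resulting weights do not depend on $L$. Given a large $\ell$, define $\delta,n,L,J,T$ as in Section C.2 with this value of $\lambda$. Then $J\ge L/(C\log L)$.

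Compose the inverse branch of $F_0$ into $I_1$ $n$ times, and then the branch into $I_0$ $n$ times. The result is a contraction of $[-2,2]$. Its fixed point gives a $2n$-periodic clock orbit satisfying Eq. (10). Define $r_t$, $\bar\omega_{ts}$ and $\omega_*$ as before.

Together with $z=w=w'=0$, this clock orbit is a periodic trajectory of the network. Linearize about it, keeping the clock fixed. Since $v$ vanishes on the trajectory, variations of $\omega_{ts}$ do not contribute. The telescoping is now exact, and a perturbation $\xi_t$ of $z_t$ obeys

$$\xi_{t+1}=a_t\xi_t+\frac1L\Big[\bar\omega_{tt}(\xi_{t-L}-\xi_t)+\bar\omega_{t,t-1}(\xi_{t-L-1}-\xi_{t-1})\Big].\tag{15}$$

Let $X=(\xi_s/r_s)_{-L-1\le s\le0}$, with peak coordinates $Y=(Y_j)$, and suppose that $\|X\|\le1$. Then $|\xi_s|\le\delta$ for $s\le0$. The same bound holds for $1\le s\le n$, by induction, because $\lambda^{-2}+6/L\le1$. This covers all the delayed terms $\xi_{t-L}$ and $\xi_{t-L-1}$ with $0\le t<T$.

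Put $\Gamma=\omega_*\delta/(Lr_n)\ge\ell^8/2$ and $\zeta_t=\xi_t/(\Gamma r_t)$. Eq. (15) becomes

$$\zeta_{t+1}=\frac{a_tr_t}{r_{t+1}}\zeta_t+\frac{r_n}{r_{t+1}}\cdot\frac{\bar\omega_{tt}\,\xi_{t-L}+\bar\omega_{t,t-1}\,\xi_{t-L-1}}{\omega_*\delta}+O\Big(\frac{\lambda^2}{L}\Big)\max\{|\zeta_t|,|\zeta_{t-1}|\}.$$

The middle term is always $O(r_n/r_{t+1})$. At the trough $t+1=(2j-1)n$, it equals $Y_j+O(1/\lambda)$. For large $\ell$ we have $n\lambda^2/L\le1/\lambda$. The induction of Section D.2 therefore gives $\zeta_t=Y_j+O(1/\lambda)$ for $(2j-1)n\le t\le2jn$, and $\zeta_t=O(1/\lambda)$ at the other times $1\le t\le T$.

By linearity, whenever $\|X\|\le2\|Y\|$, the state after one pass satisfies

$$\|Y'\|\ge\tfrac34\Gamma\|Y\|,\qquad\|X'\|\le\tfrac54\Gamma\|Y\|\le2\|Y'\|.$$

This cone is invariant and expanded. It contains the real $2J$-dimensional subspace of peak perturbations, and the peaks are linear functions of the window. Consequently, $D\Phi^T$ has at least $2J$ eigenvalues outside the unit circle at the periodic point, counted with multiplicity.

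We use the unstable manifold theorem for smooth, possibly non-invertible maps [15]: if the derivative at a fixed point has $j$ eigenvalues outside the unit circle, there is an embedded $j$-dimensional disc of points having backward orbits that converge to the fixed point. Such points lie in $\mathcal A$, so $\dim\mathcal A\ge2J$. Theorem 1 supplies the matching upper bound. This proves Theorem 3. ∎
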